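# RIGIDITY OF PIECEWISE LINEAR-QUADRATIC FUNCTIONS UNDER CONJUGATION AND INF-CONVOLUTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Piecewise linear-quadratic convex functions are the outer functions in the amenable compositions of nonsmooth optimization. They are useful largely because the operations of convex analysis do not lead out of their class. Poliquin's proof [13] that the subgradient mapping of an amenable function is proto-differentiable depends on this. He extends the outer function to the whole space by inf-convolution with a multiple of $\|\cdot\|_1$. The extension is again piecewise linear-quadratic because of Sun's theorem [17] that the class is closed under conjugation. For the same reason the class is closed under the other inf-convolution mentioned in [13], the Moreau-Yosida approximation.

Is the restriction to degree two a convenience, or is it forced? One could hope for the same calculus with pieces of higher degree, with curved boundaries between the pieces, or with rational or transcendental formulas. We show that there is essentially no such calculus. Let $g$ be a closed proper convex function on $\mathbf R^n$.

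(1) If $g$ and $g^*$ are both piecewise polynomial, with pieces of any degree and shape, then $g$ is quadratic on the cells of a polyhedral subdivision of its domain, and the domain is a polytope plus a closed convex cone. When that cone is polyhedral, for instance when $g$ is finite or has bounded domain, $g$ is piecewise linear-quadratic (Theorem 4.2).

(2) Let $g$ be polynomial on each of finitely many full-dimensional polytopes that make up its domain. Its $\|\cdot\|_1$-extensions in all linear coordinate systems are piecewise polynomial if and only if each piece is quadratic, or is a linear function plus a polynomial in one linear form (Theorem 5.1).

(3) The function $g$ is piecewise linear-quadratic as soon as its proximal mapping is piecewise polynomial for two step sizes, or piecewise rational for infinitely many. The same holds if the proximal mapping, as a function of the point and of the step size in an interval, has a finite formula built from arithmetic operations, entire functions such as $\exp$ and $\sin$, and case distinctions (Theorem 6.3).

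Statement (3) assumes nothing about the form of $g$. It explains why tables of proximal mappings such as [2] resort to roots or to the Lambert function once they leave the piecewise linear-quadratic class. In Section 7 we show that one step size is not enough in the polynomial case, that three are not enough in the rational case, and that (3) fails for general monotone mappings.

The closest earlier results known to us concern a single polynomial. By the Jörgens-Calabi-Pogorelov theorem [12], a convex polynomial whose gradient has a polynomial inverse is quadratic; see [3] and [9] for the connection with the Jacobian conjecture. Slot, Steurer and Wiedmer [16] describe the structure of polynomials that are convex on the whole space. Our pieces are convex only on small sets and may have singular Hessians, and their boundaries must also be controlled. Algebraic degrees of nearest point problems are studied in [4], and Karmarkar and Lucet [8] compute the rational pieces that arise from nonconvex piecewise linear-quadratic functions of two variables. We know of no earlier converse to Sun's theorem.

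Here is a simple consequence for linearly perturbed problems. Let $p$ be any polynomial, let $S$ be any subset of $\mathbf R^n$, and consider

$$P_v:\ \inf_{x\in S}\{p(x)-\langle x,v\rangle\}.$$

If an optimal solution of $P_v$ depends polynomially on $v$ in some open set, then it depends affinely on $v$ there (Corollary 4.3).

**2. Piecewise linear-quadratic functions and the Moreau-Yosida approximation.** We follow [14] for convex analysis. "Quadratic" means polynomial of degree at most two. A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra on each of which it is quadratic.

THEOREM 2.1. (Sun [17]; see [15], 11.14 and 12.30) *For a closed proper convex function $g$ the following are equivalent: $g$ is piecewise linear-quadratic; $g^*$ is piecewise linear-quadratic; $\operatorname{gph}\partial g$ is a finite union of polyhedra.*

For $\lambda>0$ let

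$$e_\lambda g(z)=\min_x\{g(x)+(1/2\lambda)\|x-z\|^2\}=(g^*+(\lambda/2)\|\cdot\|^2)^*(z).$$

The minimizer $P_\lambda(z)$ defines the *proximal mapping* with step size $\lambda$. It is continuous in $(z,\lambda)$.

THEOREM 2.2. (Moreau [10]) *The function $e_\lambda g$ is convex and differentiable, with gradient $v_\lambda=(I-P_\lambda)/\lambda$. The pair $(P_\lambda(z),v_\lambda(z))$ is the unique $(x,v)\in\operatorname{gph}\partial g$ with $x+\lambda v=z$. For any fixed $\lambda$, every nonexpansive gradient of a convex function on $\mathbf R^n$ is the mapping $P_\lambda$ of some closed proper convex function.*

It follows that for all positive $\lambda$ and $\mu$

$$v_\lambda\big(z+(\lambda-\mu)v_\mu(z)\big)=v_\mu(z).\tag{2.1}$$

In particular $I+(\lambda-\mu)v_\mu$ is a homeomorphism of $\mathbf R^n$, with inverse $I+(\mu-\lambda)v_\lambda$.

**3. Piecewise formulas.** The definitions below put no restriction on the shape of the pieces.

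*Definition 3.1.* A function $g:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is *piecewise polynomial* if there are finitely many polynomials such that, at each point of $\operatorname{dom}g$, one of them equals $g$.

*Definition 3.2.* A relatively closed subset of an open set in $\mathbf C^N$ is *thin* if it is covered by countably many zero sets of holomorphic functions, each defined and not identically zero on some open polydisc. A mapping is *unbranched* if it is holomorphic on $\mathbf C^N\setminus E$ for some thin set $E\subset\mathbf C^N$, its *exceptional set*.

We use four standard facts.

(T1) A thin set does not disconnect a connected open set, since its $(2N-1)$-dimensional Hausdorff measure is zero.

(T2) A thin set meets $\mathbf R^N$ in a set of Lebesgue measure zero.

(T3) The preimage of a thin set is thin under any holomorphic mapping, between open subsets of $\mathbf C^N$, whose Jacobian is nonzero on a dense set.

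(T4) For all but countably many values of the last coordinate, the corresponding slice of a thin set is thin in $\mathbf C^{N-1}$.

Rational functions are unbranched. The unbranched functions are closed under sums, products, division by a function that is not identically zero, and substitution into entire functions.

*Definition 3.3.* A continuous mapping $P$ on an open set $O\subset\mathbf R^N$ is *piecewise unbranched* if there are finitely many unbranched mappings $R_i$ such that, at each point of a dense subset of $O$, one of them is defined and equals $P$. *Piecewise rational*, *piecewise polynomial* and *piecewise affine* mappings are defined in the same way. A piece $R_i$ is *essential* if it agrees with $P$ on a nonempty open set.

This covers every continuous mapping given by a finite formula in arithmetic operations, entire functions and case distinctions (including max, min and absolute value).

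Remove the exceptional sets from $O$. What remains is open and dense, and is covered by the finitely many relatively closed sets $\{P=R_i\}$. The interiors of these sets therefore have a dense union. By continuity, *at every point where all pieces are defined, $P$ equals an essential piece.*

PROPOSITION 3.4. *If $P_\mu$ is piecewise affine for one $\mu>0$, then $g$ is piecewise linear-quadratic.*

*Proof.* For each pair of distinct pieces choose a hyperplane containing the set where they coincide. On each component of the complement of these hyperplanes, $P_\mu$ equals a single piece by continuity. Thus $e_\mu g$ is piecewise linear-quadratic. By Theorem 2.1 so is $g^*+(\mu/2)\|\cdot\|^2$, hence $g^*$, hence $g$. ∎

**4. The converse of Sun's theorem.** We begin with a single piece. The proof of (a) adapts the idea of the Hartman-Nirenberg cylinder theorem [7]. For polynomials convex on all of $\mathbf R^n$, both (a) and the quadratic lower bound used in (b) appear in [16].

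LEMMA 4.1. *Let $p$ be a polynomial that is convex on some open ball, and let $r$ be the maximal rank of $\nabla^2p$.*

(a) *In suitable orthogonal coordinates $(y,z)\in\mathbf R^r\times\mathbf R^{n-r}$ we have $p(y,z)=p_0(y)+\langle c,z\rangle$, where $\nabla^2p_0$ is positive definite at some point.*

(b) *If there is a polynomial $q$ such that*

$$q(\nabla p(x))=\langle x,\nabla p(x)\rangle-p(x)\tag{4.1}$$

*on a nonempty open set, then $p$ is quadratic.*

*Proof.* (a) We may assume $0<r<n$. Take a point $(\bar y,\bar z)$ of the ball where the rank is $r$, with coordinates chosen so that $p_{yy}$ is positive definite there. Nearby, solve $p_y(y,z)=\eta$ for $y=Y(\eta,z)$, and let $\psi(\eta,z)=\langle\eta,Y\rangle-p(Y,z)$. Then

$$\psi_\eta=Y,\qquad \psi_z=-p_z(Y,z),\qquad \psi_{zz}=-(p_{zz}-p_{zy}p_{yy}^{-1}p_{yz})=0,$$

the last equality because the rank is $r$. Hence $\psi=\psi_0(\eta)-\langle\gamma(\eta),z\rangle$ and

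$$Y(\eta,z)=\nabla\psi_0(\eta)-\sum_jz_j\nabla\gamma_j(\eta).$$

The identity $p_y(Y(\eta,z),z)=\eta$ is polynomial in $z$, so it holds for all $z\in\mathbf R^{n-r}$. Differentiating in $\eta$ shows that the symmetric matrix $\nabla^2\psi_0-\sum z_j\nabla^2\gamma_j$ is invertible for all $z$. It is positive definite at $\bar z$, and therefore for all $z$. This forces $\nabla^2\gamma_j=0$.

So $p_z=\gamma(p_y)$ with $\gamma$ affine, first on an open set and then everywhere. Thus $\nabla p$ takes its values in an $r$-dimensional affine subspace, which gives (a).

(b) The identity (4.1) holds everywhere. With $q_0(\eta)=q(\eta,c)$ it reads

$$q_0(\nabla p_0(y))=\langle y,\nabla p_0(y)\rangle-p_0(y).$$

Differentiating where $\nabla^2p_0$ is invertible shows that $\nabla q_0$ and $\nabla p_0$ are inverse to each other on open sets, hence on $\mathbf R^r$. So $\nabla^2p_0$ is invertible everywhere, and therefore positive definite everywhere. It follows that $q_0=p_0^*$.

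For each $y$ the polynomial $\pi(s)=\langle\nabla^2p_0(sy)y,y\rangle$ is nonnegative and has degree at most $\deg p_0$. On polynomials of bounded degree $\int_0^1(1-s)|\pi(s)|\,ds$ is a norm, so it dominates a fixed positive multiple of $|\pi(0)|$. By Taylor's formula there is $\delta>0$ with

$$p_0(y)\ge p_0(0)+\langle\nabla p_0(0),y\rangle+\delta\|y\|^2\quad\text{for all }y.$$

Hence $q_0=p_0^*$ lies between a constant and a quadratic function, and so is quadratic. Then $\nabla q_0$ and its inverse $\nabla p_0$ are affine. ∎

THEOREM 4.2. *Let $g$ be a closed proper convex function such that $g$ and $g^*$ are piecewise polynomial.*

(a) *There are finitely many polyhedra $D_i$ covering $\operatorname{dom}g$ such that $g$ is quadratic on each $D_i\cap\operatorname{dom}g$.*

(b) *The set $\operatorname{dom}g$ is the sum of a polytope and a closed convex cone $C$.*

*Consequently $g$ is piecewise linear-quadratic if and only if $C$ is polyhedral. This is the case whenever $g$ or $g^*$ is finite or has bounded domain.*

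*Proof.* Translate so that $0\in\operatorname{dom}g$, and restrict $g$ and $g^*$ to the span of $\operatorname{dom}g$. We may thus assume that $\Omega=\operatorname{int}\operatorname{dom}g$ is nonempty. The proof has three steps.

*The pieces are quadratic.* Let $p_1,\dots,p_k$ be the distinct essential pieces of $g$ on $\Omega$. On a ball where $g=p_i$ we have $g^*(\nabla p_i(x))=\langle x,\nabla p_i(x)\rangle-p_i(x)$. So one of the polynomials describing $g^*$ satisfies (4.1) on a smaller ball. By Lemma 4.1, $p_i$ is a convex quadratic function.

A closed convex function is continuous along segments in its domain, so $g$ equals some $p_i$ at every point of $\operatorname{dom}g$. In particular $g$ is bounded on bounded subsets of its domain, and the domain is closed.

The same argument applies to $g^*$ on the affine hull of its domain. Composing with the orthogonal projection on that hull, we obtain finitely many functions

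$$q(v)=(1/2)\langle Bv,v\rangle+\langle b,v\rangle+\beta,\qquad B\text{ positive semidefinite},\tag{4.2}$$

one of which equals $g^*$ at each point of $\operatorname{dom}g^*$.

*The boundaries between pieces are flat.* Let $F$ be the product of the distinct (up to scalars) real irreducible factors of the differences $p_i-p_j$. Let $Z$ be the union of the hyperplanes defined by the factors of degree one, and let $N=\{F=0,\ \nabla F=0\}$. Since $F$ is square-free, $N$ has dimension at most $n-2$. We claim that $g$ equals a single $p_i$ near each $\bar x\in\Omega\setminus(Z\cup N)$.

This is clear if $F(\bar x)\ne0$. Otherwise $\{F=0\}$ is a smooth hypersurface $\Gamma$ near $\bar x$, with $g=p_i$ on one side and $g=p_j$ on the other. Suppose $i\ne j$. Then $h=p_j-p_i$ vanishes on $\Gamma$. Since $\bar x\notin Z\cup N$, the polynomial $h$ is irreducible of degree two and $\nabla h\neq0$ near $\bar x$. By irreducibility, no open part of $\Gamma$ lies in a hyperplane.

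For $x\in\Gamma$ and $0<t<1$ the vector $v=\nabla p_i(x)+t\nabla h(x)$ belongs to $\partial g(x)$. Hence there is a nonempty open subset $\Gamma'\times J$ of $\Gamma\times(0,1)$ on which one function (4.2) satisfies

$$q(v)=\langle x,v\rangle-p_i(x).$$

Put $y=x-Bv-b$ and $A_t=(1-t)\nabla^2p_i+t\nabla^2p_j$. Differentiating in $t$ and along $\Gamma$ gives

$$\langle y,\nabla h(x)\rangle=0,\qquad \langle y,A_t\xi\rangle=0\ \text{ for all }\xi\perp\nabla h(x).\tag{4.3}$$

We may take $\xi=y$. Both Hessians are positive semidefinite, so both annihilate $y$, and so does $\nabla^2h$. Therefore $\langle y,\nabla h(x')\rangle=\langle y,\nabla h(x)\rangle=0$ for every $x'$.

Differentiating the first equation of (4.3) in $t$ gives $\langle B\nabla h(x),\nabla h(x)\rangle=0$, so $B\nabla h(x)=0$ on $\Gamma'$. Now fix $x'\in\Gamma'$. For all $x\in\Gamma'$,

$$\langle x-b,\nabla h(x')\rangle=\langle y+Bv,\nabla h(x')\rangle=0.$$

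Thus $\Gamma'$ lies in a hyperplane. This contradiction proves the claim.

The set $N$ does not disconnect any component of $\Omega\setminus Z$, so $g$ equals a single $p_i$ on each component. Let the $D_i$ be the closures of the components of $\mathbf R^n\setminus Z$ that meet $\Omega$. Continuity along segments gives (a).

*The domain.* Fix $\bar v\in\operatorname{dom}g^*$. By [14], Theorem 13.3, the support function of $\operatorname{dom}g$ is

$$\sigma(u)=\lim_{t\to\infty}g^*(\bar v+tu)/t.$$

If $\sigma(u)$ is finite, one function (4.2) agrees with $g^*$ at $\bar v+tu$ for arbitrarily large $t$. Then $Bu=0$ and $\sigma(u)=\langle b,u\rangle$. So on the cone $K=\operatorname{dom}\sigma$ the function $\sigma$ is piecewise linear. As in the first step, $K$ is closed, and at each of its points $\sigma$ equals a piece that is essential on the relative interior of $K$.

By convexity each essential piece is a minorant of $\sigma$ on $K$. Hence $\sigma$ is the maximum of these pieces on $K$. It is therefore the support function of $\Pi+K^\circ$, where $\Pi$ is the convex hull of the corresponding vectors $b$. Both $\operatorname{dom}g$ and $\Pi+K^\circ$ are closed and convex, so they are equal. This gives (b).

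Since $C$ is the recession cone of $\operatorname{dom}g$, it is polyhedral exactly when $\operatorname{dom}g$ is. The remaining assertions follow from (a) and Theorem 2.1. ∎

*Note.* Every closed convex cone $C$ occurs in (b), since the conjugate of its indicator is the indicator of its polar.

COROLLARY 4.3. *Let $p$ be a polynomial and $S\subset\mathbf R^n$. If $x(\cdot)$ is a polynomial mapping and $x(v)$ solves $P_v$ for all $v$ in an open ball, then $x(\cdot)$ is affine.*

*Proof.* On the ball, the polynomial $\varphi(v)=\langle x(v),v\rangle-p(x(v))$ is a supremum of affine functions. So it is convex there, and $\nabla\varphi(v)=x(v)$. Thus $p(\nabla\varphi(v))=\langle v,\nabla\varphi(v)\rangle-\varphi(v)$, and Lemma 4.1(b) applies to $\varphi$. ∎

**5. Extension by inf-convolution with a norm.** For a basis $\mathcal E=(e_1,\dots,e_n)$ of $\mathbf R^n$ let $\|\sum t_ie_i\|_{\mathcal E}=\sum|t_i|$, and put

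$$g_{\mathcal E}(x)=\inf_{x'}\{g(x')+\|x-x'\|_{\mathcal E}\}.$$

The extensions in [13] come from the multiples of the standard basis, and there the domain of $g$ is a polytope. These particular extensions act on a separable function one variable at a time, so they keep it piecewise polynomial whatever its degree. To get a condition that does not depend on the coordinates, we consider all bases.

THEOREM 5.1. *Let $g$ be a closed proper convex function whose domain is a finite union of polytopes with nonempty interior, on each of which $g$ is a polynomial. Then $g_{\mathcal E}$ is piecewise polynomial for every basis $\mathcal E$ if and only if each of these polynomials is quadratic or has the form*

$$\theta(\langle a,x\rangle)+\langle b,x\rangle,\tag{5.1}$$

*with $\theta$ a polynomial in one variable. In particular, if $n\ge2$ and $g$ is strictly convex on its domain, this happens only when $g$ is piecewise linear-quadratic.*

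*Proof.* $\Rightarrow$ Let $p$ be one of the polynomials. If $\nabla^2p$ has rank at most one everywhere, Lemma 4.1(a) gives (5.1). Otherwise there is an open set of points $\bar x$, interior to the polytope of $p$, at which $\nabla p(\bar x)\neq0$ and $H=\nabla^2p(\bar x)$ has rank at least two. We show that $D^3p(\bar x)=0$ at each such point.

Take any $e$ in the nonempty open set where $\langle He,e\rangle>0$ and $\bar w=\langle\nabla p(\bar x),e\rangle>0$. Complete it to a basis $(e_1,\dots,e_{n-1},e)$, with coordinates $(y,z)$. For $(y,w)$ near $(\bar y,\bar w)$, the equation $p_z(y,z)=w$ has an analytic solution $z=Z(y,w)$ near $\bar z$. Choose $\delta>0$ with $\|p_y\|_\infty<1/\delta$ near $\bar x$.

The norm of the basis $\mathcal E=(\delta e_1,\dots,\delta e_{n-1},e/w)$ is $\|y\|_1/\delta+w|z|$. For $z>Z(y,w)$, the derivative of $p$ at $(y,Z(y,w))$ is a subgradient of this norm at $(0,z-Z(y,w))$. So the infimum defining $g_{\mathcal E}(y,z)$ is attained at $(y,Z(y,w))$, and

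$$g_{\mathcal E}(y,z)=\psi(y,w)+wz,\qquad \psi(y,w)=p(y,Z(y,w))-wZ(y,w).$$

Each $\psi(\cdot,w)$ is analytic and piecewise polynomial, hence a polynomial. Some bound on its degree holds for uncountably many $w$, and then for all $w$ by analyticity. Therefore $Z=-\psi_w$ is polynomial in $y$, and $p_z(y,Z(y,w))=w$ holds for all $y\in\mathbf C^{n-1}$.

It follows that for $w\ne\bar w$ the polynomial $Z(\cdot,w)-Z(\cdot,\bar w)$ has no complex zero, so it is constant. Thus $Z_w=1/p_{zz}$ depends on $w$ alone. In other words, $p_{zz}$ is a smooth function of $p_z$ near $\bar x$, and the gradients of these two functions at $\bar x$ are parallel.

Let $c(e)=D^3p(\bar x)(e,e,e)$ and $k(e)=\langle He,e\rangle$. We have shown that $\nabla c(e)$ and $\nabla k(e)$ are linearly dependent for $e$ in an open set, hence for all $e$. Since $H$ is positive semidefinite of rank at least two, $\{k=1\}$ is a connected smooth hypersurface, and $c$ is constant on it. That hypersurface is symmetric about the origin and $c$ is odd. So $c$ vanishes on it, and by homogeneity $c=0$.

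$\Leftarrow$ The infimum defining $g_{\mathcal E}(x)$ is attained at some $x'$. Choose a polytope containing $x'$, with polynomial $p$. Choose also an orthant of the basis containing $x-x'$; on it the norm is a linear function $\ell$. The constraints of the polytope and of the orthant that are active at $x'$ define an affine set $A(x)+K$. Here the affine mapping $A$ and the subspace $K$ come from a finite list.

The point $x'$ is critical for $p-\ell$ on $A(x)+K$, and $g_{\mathcal E}(x)=\ell(x)+(p-\ell)(x')$. It suffices to show that such critical values are given by finitely many polynomials in $x$.

If $p$ is quadratic, the critical points solve a fixed linear system with right side affine in $x$, and they all give the same value. The pseudoinverse provides one of them as an affine function of $x$, so the value is quadratic in $x$.

Otherwise write $p-\ell$ in the form (5.1), with $\deg\theta\ge3$, and let $s=\langle a,x'\rangle$. Criticality means $\theta'(s)a+b\perp K$. If $a\perp K$, then $b\perp K$ and the value is $(p-\ell)(A(x))$. If not, the number $\gamma=\theta'(s)$ is determined by $a$, $b$ and $K$. This leaves finitely many choices of $s$, and the value is $\theta(s)-\gamma s+\langle\gamma a+b,A(x)\rangle$. ∎

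**6. Formulas for the proximal mapping.** The growth argument of Lemma 4.1 is not available for rational functions, and we use geometry instead. Each $(x,v)\in\operatorname{gph}\partial g$ determines a line $t\mapsto(x+tv,t)$ in $\mathbf R^{n+1}$, whose *velocity* is $v$. A formula for the proximal mapping recovers the velocity from a point of the line. If the formula is unbranched, it continues to do so when the lines are prolonged and when the family is continued analytically. We show that, unless the family is affine, two of its lines then pass through every point of an open set.

LEMMA 6.1. *Let $O$ be a connected real analytic manifold of dimension $n$, and let $X,V:O\to\mathbf R^n$ be analytic. Assume that the Jacobian of*

$$\Psi(s,t)=(X(s)+tV(s),\,t)$$

*is not identically zero. Let $W$ be unbranched on $\mathbf C^{n+1}$, with exceptional set $E$, and suppose that $W\circ\Psi$ is defined and equals $V$ on a nonempty open subset of $O\times\mathbf R$. Then $W(\Psi(s,t))=V(s)$ whenever $\Psi(s,t)\notin E$. Consequently, the set of points of $\mathbf R^{n+1}$ lying on two lines $\Psi(s,\cdot)$ with different velocities has empty interior.*

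*Proof.* On a small coordinate ball $B\subset O$, extend $X$ and $V$ holomorphically to a connected open set $B'\subset\mathbf C^n$. By analyticity the Jacobian of $\Psi$ vanishes on no open set. By (T3) and (T1), the set $\Psi^{-1}(E)$ is thin in $B'\times\mathbf C$ and has connected complement. So if the identity holds on a nonempty open subset of $B\times\mathbf R$, it holds on that complement. By (T2) it then passes to every ball that meets $B$, and so to all of $O$. The set in the last assertion is contained in $E\cap\mathbf R^{n+1}$. ∎

The next proposition requires no convexity. The spheres in its proof are analogous to the spherical leaves of a principal curvature on a Dupin hypersurface, and we borrow that idea from [1] and [11].

PROPOSITION 6.2. *Let $\varphi$ be real analytic on an open ball $U\subset\mathbf R^n$, and let $v=\nabla\varphi$. If an unbranched mapping $W$ satisfies*

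$$W(x+tv(x),\,t)=v(x)\tag{6.1}$$

*on a nonempty open subset of $U\times\mathbf R$, then $\varphi$ is quadratic.*

*Proof.* Let $\Psi(x,t)=(x+tv(x),t)$ and $H=\nabla^2\varphi$. By Lemma 6.1, (6.1) holds on a dense open subset of $U\times\mathbf R$, so we may shrink $U$ freely. We may thus assume that the eigenvalues of $H$ have constant multiplicities, in which case they and their eigenspaces are analytic.

Suppose that all the eigenvalues are constant. Then $\Delta\varphi$ is constant, so the entries $H_{ij}$ are harmonic. Since $\sum H_{ij}^2$ is also constant,

$$0=\Delta\sum H_{ij}^2=2\sum\|\nabla H_{ij}\|^2,$$

and $\varphi$ is quadratic.

Otherwise we may assume that some eigenvalue $\kappa$ satisfies $\kappa\ne0$ and $d\kappa\neq0$ throughout $U$. We derive a contradiction. Let $K(x)$ be its eigenspace, $m=\dim K(x)$ and $\tau=-1/\kappa$, so that $K=\ker(I+\tau H)$.

*Case 1: $d\kappa(e)\ne0$ for some point $\bar x$ and some $e\in K(\bar x)$.* Differentiating the eigenvalue equation gives

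$$D^3\varphi(\xi,e',e'')=d\kappa(\xi)\langle e',e''\rangle\quad\text{for }e',e''\in K\text{ and all }\xi.$$

If $K(\bar x)$ contained a unit vector $e'\perp e$, the symmetry of $D^3\varphi$ would give $d\kappa(e)=d\kappa(e')\langle e,e'\rangle=0$. Hence $m=1$.

At $(\bar x,\tau(\bar x))$ the kernel of $D\Psi$ is spanned by $(e,0)$. Near that point the Jacobian $\det(I+tH)$ is $1+t\kappa$ times a nonvanishing function, so its derivative along the kernel is nonzero. Thus $\Psi$ has a fold there, i.e., in suitable local coordinates it is $(s_0,s_1,\dots,s_n)\mapsto(s_0^2,s_1,\dots,s_n)$; see [5], Chapter III, §4. Every point of some open set therefore has two preimages $(x,t)\ne(x',t)$, and necessarily $v(x)\neq v(x')$. This contradicts Lemma 6.1.

*Case 2: $d\kappa$ vanishes on $K(x)$ for every $x$.* Consider the focal mapping $c(x)=\Psi(x,\tau(x))$. Its derivative

$$dc(\xi)=\big((I+\tau H)\xi+d\tau(\xi)v,\ d\tau(\xi)\big)$$

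has kernel $K(x)$. After shrinking $U$, the constant rank theorem makes $c$ a submersion onto a connected analytic submanifold $M\subset\mathbf R^{n+1}$ of dimension $n-m$, with connected fibers of dimension $m$.

Let $u=\varphi+(\tau/2)\|v\|^2$. If $dc(\xi)=(\zeta,\sigma)$, direct computation gives $du(\xi)=\langle v,\zeta\rangle-(\sigma/2)\|v\|^2$. So $u$ is constant on the fibers and can be regarded as an analytic function on $M$. Whenever $c(x)=p$,

$$\langle v(x),\zeta\rangle-(\sigma/2)\|v(x)\|^2=du_p(\zeta,\sigma)\quad\text{for all }(\zeta,\sigma)\in T_pM.\tag{6.2}$$

Since $d\tau\ne0$, the space $T'_p=\{\zeta:(\zeta,0)\in T_pM\}$ has dimension $n-m-1$. Let $N_p\subset\mathbf R^n$ be its orthogonal complement. There is a unique vector $a(p)$, analytic in $p$, such that

$$(a(p),1)\in T_pM\quad\text{and}\quad\langle a(p),\zeta\rangle=du_p(\zeta,0)\ \text{ for all }\zeta\in T'_p.$$

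By (6.2),

$$v(x)-a(p)\in N_p,\qquad \|v(x)-a(p)\|^2=\|a(p)\|^2-2\,du_p(a(p),1).$$

Write the last expression as $r(p)^2$. Distinct points of a fiber have distinct velocities, so we can take $r(p)>0$. Thus the velocities of the lines that focus at $p$ lie on an $m$-dimensional sphere.

We now enlarge the family to the whole sphere. After shrinking $M$, choose linear mappings $L_p:\mathbf R^{m+1}\to N_p$, analytic in $p$, with $L_p/r(p)$ an isometry. For $(p,\theta)\in O=M\times S^m$ consider the line

$$\Theta(p,\theta,s)=p+s\big(a(p)+L_p\theta,\,1\big),\qquad s\in\mathbf R.$$

The manifold $O$ is connected because $m\ge1$. Each original line belongs to this family. The resulting analytic mapping $x\mapsto(p,\theta)$ has an analytic left inverse, obtained by intersecting the line with $\{t=0\}$, so it is a local diffeomorphism. Hence Lemma 6.1 applies to $O$.

The space $N_p\times\{0\}$ is complementary to $T_pM$. So $(p',y)\mapsto p'+(L_{p'}y,0)$ gives coordinates on $\mathbf R^{n+1}$ near a point $\bar p\in M$. Express $\Theta$ in these coordinates. At $s=0$ we have $p'=p$ and $y=0$, and also $\partial y/\partial s=\theta$ because $(a(p),1)$ is tangent to $M$. Thus $y=sY(p,\theta,s)$, with $Y$ smooth and $Y(p,\theta,0)=\theta$. The mapping

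$$(p,\theta,s)\mapsto(p',\vartheta,\rho)=\big(p',\ Y/\|Y\|,\ s\|Y\|\big)$$

is the identity on $\{s=0\}$ and has $\partial\rho/\partial s=1$ there. For any $\bar\theta\in S^m$ it is therefore a local diffeomorphism at both $(\bar p,\bar\theta,0)$ and $(\bar p,-\bar\theta,0)$.

Since $y=\rho\vartheta$, the triples $(p',\vartheta,\rho)$ and $(p',-\vartheta,-\rho)$ describe the same point of $\mathbf R^{n+1}$. The points with $(p',\vartheta)$ near $(\bar p,\bar\theta)$ and $\rho>0$ small form an open set. Each of them lies on one line with velocity near $a(\bar p)+L_{\bar p}\bar\theta$, and on another with velocity near $a(\bar p)-L_{\bar p}\bar\theta$. This contradicts Lemma 6.1. ∎

THEOREM 6.3. *For a closed proper convex function $g$ on $\mathbf R^n$ the following are equivalent.*

(a) *$g$ is piecewise linear-quadratic.*

(b) *$P_\lambda$ is piecewise polynomial for two distinct values of $\lambda>0$.*

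(c) *$P_\lambda$ is piecewise rational for infinitely many values of $\lambda>0$.*

(d) *$(z,\lambda)\mapsto P_\lambda(z)$ is piecewise unbranched on $\mathbf R^n\times J$ for some nonempty open interval $J\subset(0,\infty)$.*

*Proof.* Assume (a). Then $\operatorname{gph}\partial g$ is a finite union of polyhedra. Parametrize the affine hull of one of them injectively as $(\bar x+X\xi,\bar v+V\xi)$. Monotonicity gives $\langle X\xi,V\xi\rangle\ge0$, so $A_\lambda=X+\lambda V$ is injective for $\lambda>0$. When $(P_\lambda(z),v_\lambda(z))$ belongs to this polyhedron,

$$P_\lambda(z)=\bar x+X(A_\lambda^TA_\lambda)^{-1}A_\lambda^T(z-\bar x-\lambda\bar v).$$

This is affine in $z$ and rational in $(z,\lambda)$, which proves (b), (c) and (d).

For the converses it suffices, by Proposition 3.4, to find $\mu$ for which $v_\mu$ is piecewise affine.

(b) $\Rightarrow$ (a). Let the two values be $\mu$ and $\mu+t$, with $t>0$. Let $v$ be an essential piece of $v_\mu$, agreeing with it on a ball $U$. By (2.1), the image of $U$ under $I+tv$ is open, so it contains a ball on which $v_{\mu+t}$ is a polynomial. Hence $I+tv$ has a polynomial inverse $S$. On $U$ we have $I+tv=\nabla p$, where $p=(1/2)\|\cdot\|^2+te_\mu g$ is convex and polynomial. The polynomial $q(w)=\langle S(w),w\rangle-p(S(w))$ satisfies (4.1). By Lemma 4.1, $v$ is affine.

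(c) $\Rightarrow$ (a). Let $\mu$ be one of the values, and let $v$ be an essential piece of $v_\mu$, agreeing with it on a ball $U$. As above, $I+tv$ has a rational inverse for infinitely many $t$.

Consider the rational mapping $\Psi(x,t)=(x+tv(x),t)$ of $\mathbf C^{n+1}$. Its Jacobian equals 1 at $t=0$, so it has a finite degree $d\ge1$. There is then a nonzero polynomial $D$ such that every point with $D\neq0$ has exactly $d$ preimages, all with nonzero Jacobian. Moreover $d=1$ exactly when $\Psi$ has a rational inverse; see [6], Lectures 7 and 14.

For all but finitely many $t$, the polynomial $D(\cdot,t)$ is not identically zero, and then $I+tv$ has $d$ distinct local inverses near some point. If $I+tv$ also has a rational inverse, every local inverse coincides with it. Hence $d=1$. Writing $\Psi^{-1}(z,t)=(S(z,t),t)$, we see that the rational mapping $W(z,t)=(z-S(z,t))/t$ satisfies (6.1). By Proposition 6.2, applied to $e_\mu g$ on $U$, the piece $v$ is affine.

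(d) $\Rightarrow$ (a). Let $R$ be an essential piece, agreeing with $P_\lambda(z)$ on $U\times J'$, where $U$ is a ball and $J'$ an open interval. For $\mu\in J'$, equation (2.1) shows that

$$W(z,t)=\frac{z-R(z,\mu+t)}{\mu+t}$$

satisfies (6.1) near $t=0$, with $\varphi=e_\mu g$. So $R(\cdot,\mu)$ is affine on $U$. The second derivatives of $R$ in $z$ therefore vanish on $U\times J'$, and by (T1) wherever $R$ is defined.

By (T4), choose $\mu\in J$ for which all the exceptional sets have thin slices. By (T1), each essential $R(\cdot,\mu)$ is affine on its domain. By (T2), $P_\mu$ equals the real part of one of these at each point of a dense set. Thus $P_\mu$ is piecewise affine. ∎

COROLLARY 6.4. *Let $\mathcal C$ be a class of closed proper convex functions on $\mathbf R^n$ that is closed under $g\mapsto g^*$ and $g\mapsto g+(1/2)\|\cdot\|^2$. If the finite members of $\mathcal C$ are piecewise rational, then every member of $\mathcal C$ is piecewise linear-quadratic.*

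*Proof.* For $g\in\mathcal C$ and $k=1,2,\dots$, the finite function $e_kg=(g^*+(k/2)\|\cdot\|^2)^*$ belongs to $\mathcal C$. Its gradient is then piecewise rational, and Theorem 6.3(c) applies. ∎

**7. Examples.** We close with three examples on the hypotheses of Theorem 6.3.

*Example 7.1. One step size is not enough in (b).* Let $\omega(z)=z^3/3$ on $[-1,1]$, extended continuously by constants. By Theorem 2.2, $\omega$ is a proximal mapping on $\mathbf R$. It is piecewise polynomial but not piecewise affine.

*Example 7.2. Subgradient mappings cannot be replaced by monotone mappings.* With the same $\omega$, the mapping $T(x,y)=(x+\omega(y),y)$ is Lipschitz, strongly monotone and not piecewise affine. Its resolvent $(I+\lambda T)^{-1}(z_1,z_2)$ is given by

$$y=\frac{z_2}{1+\lambda},\qquad x=\frac{z_1-\lambda\omega(y)}{1+\lambda},$$

and has all three properties (b), (c) and (d).

*Example 7.3. Three step sizes are not enough in (c).* On $\mathbf R^2$ let

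$$f(u,y)=3u^2+3uy+y^2+\begin{cases}0&\text{if }u\le0,\\ u^3/y&\text{if }0<u\le|y|/4,\\ (3/16)uy-(1/32)y|y|&\text{if }u>|y|/4.\end{cases}$$

The values and gradients match on the boundary rays, so $f$ is $C^1$. Its quadratic pieces are positive definite. On the two middle sectors $f=\ell^3/y$, where $\ell=u+y$ and $s=\ell/y\in[3/4,5/4]$. In the variables $(\ell,y)$ its Hessian has first entry $6s$ and determinant $3s^4$. Hence $f$ is strongly convex with a Lipschitz gradient.

The form $Q=3u^2+9uy+7y^2$ is positive definite, and on the middle sectors

$$f+Q=(u+2y)^3/y.$$

For any linear form $\ell$ independent of $y$, the gradient of $\ell^3/y$ in the variables $(\ell,y)$ is $(3ys^2,-ys^3)$, where $s=\ell/y$. From it $s$ and $y$ are recovered rationally. Give $\mathbf R^2$ the inner product for which $Q=(1/2)\|\cdot\|^2$. Then $\nabla f$, $(\nabla f)^{-1}$ and $(I+\nabla f)^{-1}$ are all piecewise rational.

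Choose $\epsilon\in(0,1)$ with $\epsilon I\le\nabla^2f\le(1/\epsilon)I$ on every piece. The mapping $(1-\epsilon^2)x\mapsto x-\epsilon\nabla f(x)$ is a nonexpansive gradient of a convex function. By Theorem 2.2 it is the mapping $P_\epsilon$ of a closed proper convex function $g$, and

$$\operatorname{gph}\partial g=\{(x-\epsilon\nabla f(x),\ \nabla f(x)-\epsilon x):x\in\mathbf R^2\}.$$

Thus $P_\lambda(z)=x-\epsilon\nabla f(x)$, where $z=(1-\lambda\epsilon)x+(\lambda-\epsilon)\nabla f(x)$. For $\lambda=\epsilon$, $1$ and $1/\epsilon$, the vector $z$ is a fixed positive multiple of $x$, $x+\nabla f(x)$ and $\nabla f(x)$ respectively. So these three proximal mappings are piecewise rational. But $P_\epsilon$ is not piecewise affine, so $g$ is not piecewise linear-quadratic.

In this example $f$ and $f^*$ are both finite and piecewise rational, so Theorem 4.2 does not extend to rational pieces. We do not know whether some fixed finite number of step sizes suffices in Theorem 6.3(c).
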